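# On the Minimization of the Sum of a Strongly Quasiconvex and a Smooth Quasiconvex Function without the Polyak-Kurdyka-Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal gradient method for minimizing $h+f$, where $h$ is lower semicontinuous and $f$ has a Lipschitz continuous gradient. For continuous and strongly quasiconvex $h$, Lara and Yen obtained convergence of the iterates under the Polyak-Kurdyka-Łojasiewicz property. We prove that neither this property nor the continuity of $h$ is needed when $f$ is quasiconvex, in particular when it is convex. More generally, under the usual stepsize restriction, bounded sequences converge strongly in any Hilbert space in two situations. In the first, the quadratic moduli of quasiconvexity of $h$ and $f$, one of which may be negative, have a positive sum. In the second, both functions are quasiconvex and one has a positive nondecreasing modulus $\omega$ with $\int_0^1\log(1/\omega(r))\,dr<+\infty$. Planar counterexamples show that a negative sum does not suffice, and that the integral condition is exact among the moduli for which $\omega(r)/r^2$ is nondecreasing.

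**Keywords:** Nonconvex optimization; Nonsmooth optimization; Proximal gradient algorithms; Strong quasiconvexity; Uniform quasiconvexity

## 1 Introduction

Let $H$ be a real Hilbert space, $h:H\to\mathbb R\cup\{+\infty\}$ a proper and lower semicontinuous (lsc) function, and $f:H\to\mathbb R$ a differentiable function. This paper concerns the problem

$$\min_{x\in H}F(x):=h(x)+f(x),\tag{1.1}$$

and the convergence of the whole sequence produced by the proximal gradient method.

When $h$ and $f$ are convex, convergence follows from Fejér monotonicity, which also applies to the minimization of a single quasiconvex function (see [13, 14]). This tool is lost for sums. Even if $h$ is strongly quasiconvex in the sense of Polyak [17] and $f$ is linear, $F$ may have infinitely many critical values (see Example 3.1 below).

The usual substitute is the Polyak-Kurdyka-Łojasiewicz (PKL) property (see [3, 10]). In this direction, Lara and Yen [15, Theorem 3.3] proved the following result for $H=\mathbb R^n$. Assume that $h$ is real-valued, continuous and strongly quasiconvex, that $f$ is 2-weakly coercive with $L$-Lipschitz gradient, that the stepsizes tend to some $\beta'\in\,]0,1/L[$, and that $F$ has the PKL property. Then the iterates converge to a point which is critical for both the limiting and the strong subdifferential, and which is a quasi solution if $f$ is convex.

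In that theorem, strong quasiconvexity bounds the sequence and describes its limit, while convergence itself comes from the PKL property. The same is true in the recent work [5, Corollary 3.12], where $h$ is strongly quasar-convex and $f$ is convex. For the sum of a strongly quasiconvex function and a convex function with bounded subgradients, sublinear residual estimates for extragradient methods were given in [2].

**Our contribution:** We show that the quasiconvexity of the two summands can itself force convergence.

- In [15, Theorem 3.3], with a positive modulus for $h$, the PKL property can be deleted whenever $f$ is quasiconvex. The function $h$ may also be discontinuous and extended-valued, and the stepsizes need only satisfy $0<\limsup_k\beta_k<1/L$ (Corollary 3.1).
- In a Hilbert space, bounded sequences with sufficient decrease converge strongly under either of the conditions (Q1) and (Q2) of Section 3. It is enough that the condition hold on every ball, or near one strong cluster point (Theorem 3.1).
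- If $\omega(r)/r^2$ is nondecreasing and the integral in (Q2) diverges, then convergence can fail in $\mathbb R^2$ with $f$ linear (Theorem 4.1). It can also fail when the sum of the moduli in (Q1) is any negative number (Theorem 4.2). Thus the PKL property cannot be deleted for arbitrary $f$.

The proof rests on the following observation. If the values $h(x^k)$ oscillate, then the iterates return again and again to the same levels of $h$, with smaller values of $f$. Comparing an iterate with a later return produces an inequality of Łojasiewicz type, and this inequality rules out the oscillation.

The closest mechanism that we know is the convergence theory for smooth dynamical systems with a one-dimensional center direction, due to Hale and Raugel [9] and Brunovský and Poláčik [6]. It requires a differentiable iteration map, whereas ours may be discontinuous and set-valued. Our integral condition has the same form as the growth condition under which Bolte, Daniilidis, Ley and Mazet [4] established the PKL property for convex functions.

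Section 2 fixes the notation, Section 3 contains the convergence results, and Section 4 contains the counterexamples.

## 2 Preliminaries and Basic Definitions

We write $B(x,R)$ for an open ball and $S_t(h):=\{x:h(x)\le t\}$ for a sublevel set. A *modulus* is a continuous function $\sigma:[0,+\infty[\,\to\mathbb R$ with $\sigma(0)=0$. A proper function $g$ *has the modulus $\sigma$* on a convex set $U$ if

$$g(\lambda y+(1-\lambda)x)\le\max\{g(x),g(y)\}-\lambda(1-\lambda)\sigma(\|x-y\|)\tag{2.1}$$

for all $x,y\in U\cap\operatorname{dom}g$ and $\lambda\in[0,1]$. Moduli which are positive on $]0,+\infty[$ define the uniformly quasiconvex functions (see [17, 19]).

If $\sigma(r)=\frac\gamma2r^2$ with $\gamma\in\mathbb R$, we call $g$ *$\gamma$-quasiconvex*. This is quasiconvexity for $\gamma=0$ and strong quasiconvexity for $\gamma>0$. If $g-\frac\gamma2\|\cdot\|^2$ is convex, then $g$ is $\gamma$-quasiconvex.

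A function $g$ is *2-supercoercive* if $\liminf_{\|x\|\to\infty}g(x)/\|x\|^2>0$, and *2-weakly coercive* if this lower limit is nonnegative.

**Lemma 2.1.** ([14, Theorem 1]) *A real-valued strongly quasiconvex function on a convex subset of $\mathbb R^n$ is 2-supercoercive on that set.*

The Fréchet subdifferential $\widehat\partial g(x)$ consists of the vectors $\xi$ such that $g(y)\ge g(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. It is contained in the limiting subdifferential $\partial^{\lim}g(x)$. The next implication is classical for differentiable functions [19].

**Lemma 2.2.** *Let $g$ have the modulus $\sigma$ on $U$, let $x,y\in U\cap\operatorname{dom}g$ and let $\xi\in\widehat\partial g(x)$. Then*

$$g(y)\le g(x)\implies\langle\xi,x-y\rangle\ge\sigma(\|x-y\|).$$

*Proof.* By (2.1), $\lambda\langle\xi,y-x\rangle+o(\lambda)\le-\lambda(1-\lambda)\sigma(\|x-y\|)$. Divide by $\lambda$ and let $\lambda\downarrow0$. $\square$

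For $\beta>0$, set $\operatorname{Prox}_{\beta h}(u):=\operatorname{argmin}_y\{h(y)+\frac1{2\beta}\|y-u\|^2\}$. By expanding the squares, $p\in\operatorname{Prox}_{\beta h}(u)$ if and only if

$$h(y)\ge h(p)+\frac1\beta\langle u-p,y-p\rangle-\frac1{2\beta}\|y-p\|^2,\quad\forall\,y\in H.\tag{2.2}$$

For $\gamma\ge0$, the strong subdifferential $\partial^H_{\beta,\gamma}h(x)$ of [11] is the set of all $\xi$ such that

$$\max\{h(y),h(x)\}\ge h(x)+\frac\lambda\beta\langle\xi,y-x\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|y-x\|^2\tag{2.3}$$

for all $y\in H$ and $\lambda\in[0,1]$. Following [15], a point $x$ is said to be:

- *$l$-critical* if $0\in\nabla f(x)+\partial^{\lim}h(x)$;
- *$s$-critical corresponding to $\beta$* if $0\in\beta\nabla f(x)+\partial^H_{\beta,\gamma}h(x)$;
- an *$\varepsilon$-quasi solution* if $F(x)\le F(y)+\varepsilon\|y-x\|^2$ for all $y$.

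The PKL property at $\bar x$ asks for a concave function $\phi$, with $\phi(0+)=0$ and a positive continuous derivative, such that $\phi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial^{\lim}F(x))\ge1$ whenever $x$ is near $\bar x$ and $F(x)-F(\bar x)$ is positive and small. We never assume it.

Finally, if $\nabla f$ is $L$-Lipschitz on a convex set $U$, then

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2,\quad\forall\,x,y\in U.\tag{2.4}$$

## 3 Minimization of the Sum of Quasiconvex Functions

Throughout this section we assume:

**(A1)** $h$ is proper and lsc.

**(A2)** $f$ is differentiable and $\nabla f$ is Lipschitz continuous on bounded sets.

We say that **(Q)** holds on a convex set $U$ if one of the following conditions is satisfied.

**(Q1)** On $U$, $h$ is $\gamma_h$-quasiconvex and $f$ is $\gamma_f$-quasiconvex, where $\gamma_h,\gamma_f\in\mathbb R$ and $\gamma_h+\gamma_f>0$.

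**(Q2)** On $U$, both $h$ and $f$ are quasiconvex, and one of them has a nondecreasing modulus $\omega$, positive on $]0,+\infty[$, with

$$\int_0^1\log\frac1{\omega(r)}\,dr<+\infty.\tag{3.1}$$

In either case, $h$ and $f$ have moduli $\sigma_h$ and $\sigma_f$ whose sum $\omega=\sigma_h+\sigma_f$ is nondecreasing, is positive on $]0,+\infty[$ and satisfies (3.1). Under (Q2), one of the two moduli is taken to be zero.

### 3.1 Descent Sequences

The following notion is a variant of the conditions in [1, 3].

**Definition 3.1.** *A sequence $\{x^k\}_k\subseteq\operatorname{dom}h$ is a descent sequence if $\inf_kF(x^k)>-\infty$ and there is $a>0$ such that, for every large $k$, some $\xi^k\in\widehat\partial h(x^k)$ satisfies*

$$a\,s_k\max\{s_k,\|w^k\|\}\le F(x^{k-1})-F(x^k),\tag{3.2}$$

*where $s_k:=\|x^k-x^{k-1}\|$ and $w^k:=\xi^k+\nabla f(x^k)$.*

In particular, $s_k\to0$. The next statement is the core of the paper.

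**Proposition 3.1.** *Let $\{x^k\}_k$ be a descent sequence and let (Q) hold on $U=B(\bar x,2R)$. Let $I_1,I_2,\dots$ be finite intervals of integers with $\max I_m<\min I_{m+1}$, such that $x^k\in B(\bar x,R)$ for all $k\in I:=\bigcup_mI_m$. Then*

$$\lim_{m\to\infty}\operatorname{diam}\{x^k:k\in I_m\}=0.$$

*Proof.* We may discard finitely many of the intervals whenever convenient. Put $D:=2R$. Let $M>0$ bound $\|\nabla f\|$ on $U$, and let $L$ be a Lipschitz constant of $\nabla f$ on $U$. Set

$$t_k:=h(x^k),\qquad r_k:=F(x^k)-\lim_jF(x^j).$$

If $r_k=0$ for some large $k$, then the sequence is eventually constant by (3.2). Hence we assume that $r_k>0$ and $r_k\downarrow0$. The numbers $t_k$, $k\in I$, are bounded, and

$$|t_k-t_{k-1}|\le Ms_k+r_{k-1}-r_k\quad\text{whenever }k-1,k\in I_m.\tag{3.3}$$

The right-hand side tends to zero. In Steps 1–3 we prove that

$$\lim_{m\to\infty}\Big(\max_{k\in I_m}t_k-\min_{k\in I_m}t_k\Big)=0.\tag{3.4}$$

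Suppose that (3.4) fails. After passing to a subsequence of the intervals, there are $\delta>0$ and a compact interval $J$ of length $|J|>0$ such that

$$\min_{k\in I_m}t_k\le\min J-\delta,\qquad\max_{k\in I_m}t_k\ge\max J+\delta,\qquad\forall\,m.\tag{3.5}$$

We may assume that $r_{k-1}\le\min\{1,\delta/2,MR\}$ for all $k\in I$. Let $K:=\{k\in I:t_k\in J\}$.

*Step 1: comparison with a later return.* Fix $k\in K$. For large $m$, the values $t_j$, $j\in I_m$, lie on both sides of $t_k$ by (3.5). They change by less than $r_k/4$ at each step by (3.3). Thus there is $j\in I$ with

$$t_k-\frac{r_k}4\le t_j\le t_k,\qquad r_j\le\frac{r_k}4.$$

For this index,

$$f(x^k)-f(x^j)=(r_k-r_j)-(t_k-t_j)\ge\frac{r_k}2.\tag{3.6}$$

Put $d:=\|x^k-x^j\|\in\,]0,D]$. Lemma 2.2 applies to both $f$ and $h$, and gives

$$\sigma_f(d)\le\langle\nabla f(x^k),x^k-x^j\rangle\le\|w^k\|d-\sigma_h(d).\tag{3.7}$$

In particular,

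$$\omega(d)\le\|w^k\|d.\tag{3.8}$$

*Step 2: a gradient inequality on $K$.* Let $\varrho(r):=\max\{u\in[0,D]:\omega(u)\le\sqrt r\}$. We claim that, for some constant $C$,

$$r_k\le\Phi(r_k)\|w^k\|\quad\forall\,k\in K,\qquad\text{where }\Phi(r):=C\big(\sqrt r+\varrho(r)\big).\tag{3.9}$$

Assume (Q1). Then $d\le2\|w^k\|/(\gamma_h+\gamma_f)$ by (3.8). From (2.4), (3.6) and (3.7),

$$\frac{r_k}2\le\|w^k\|d+\frac{L+|\gamma_h|}2d^2.$$

Hence $\sqrt{r_k}\le C\|w^k\|$ with $C$ independent of $k$, and (3.9) follows.

Assume (Q2). By (3.5), there are $i,i'\in I$ with $t_i\le t_k-\delta$ and $t_{i'}\ge t_k+\delta$. Then $f(x^i)\ge f(x^k)+\delta/2$ and $f(x^{i'})\le f(x^k)-\delta/2$. Both points are therefore at a distance between $\delta/(2M)$ and $D$ from $x^k$.

Set $\kappa:=\omega(\delta/(2M))/(2D)$. If $\sigma_h=\omega$, then Lemma 2.2 with $y=x^i$ gives $\|\xi^k\|\ge2\kappa$. If $\sigma_f=\omega$, then Lemma 2.2 with $y=x^{i'}$ gives $\|\nabla f(x^k)\|\ge2\kappa$. In both cases,

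$$\|w^k\|\ge\kappa\quad\text{or}\quad\|\nabla f(x^k)\|\ge\kappa.$$

The first alternative yields $r_k\le\sqrt{r_k}\|w^k\|/\kappa$. Under the second, we displace $x^j$ in the direction of the gradient, a device from the analysis of normalized subgradient methods [12, 16]:

$$y:=x^j+\frac{r_k}{2M}\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|}\in U.$$

By (3.6), $f(y)\le f(x^j)+r_k/2\le f(x^k)$. Hence $\langle\nabla f(x^k),x^k-y\rangle\ge0$ by Lemma 2.2. Since $\sigma_h\ge0$, relation (3.7) gives

$$\frac{\kappa r_k}{2M}\le\langle\nabla f(x^k),x^k-x^j\rangle\le\|w^k\|d.$$

If $\omega(d)\le\sqrt{r_k}$, then $d\le\varrho(r_k)$, so $r_k\le(2M/\kappa)\varrho(r_k)\|w^k\|$. Otherwise, (3.8) gives $\sqrt{r_k}\le D\|w^k\|$. This proves (3.9).

*Step 3: proof of (3.4).* The function $\Phi$ is nondecreasing. Moreover, $\int_0^1\Phi(r)r^{-1}dr<+\infty$, because Tonelli's theorem and (3.1) give

$$\int_0^1\frac{\varrho(r)}r\,dr=2\int_0^D\max\Big\{0,\log\frac1{\omega(u)}\Big\}\,du<+\infty.$$

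If $k\in K$ and $r_{k-1}\le2r_k$, then (3.2) and (3.9) imply

$$as_k\le\frac{\Phi(r_k)}{r_k}(r_{k-1}-r_k)\le2\int_{r_k}^{r_{k-1}}\frac{\Phi(r)}r\,dr.$$

Along the remaining indices $k\in K$, the numbers $r_{k-1}$ decrease at least geometrically with ratio $1/2$, and $s_k\le\sqrt{r_{k-1}/a}$. Therefore $\sum_{k\in K}s_k<+\infty$, and so

$$\sum_{k\in K}(Ms_k+r_{k-1}-r_k)<+\infty.\tag{3.10}$$

On the other hand, each $I_m$ contains indices $p<p'$ such that $t_p$ and $t_{p'}$ lie outside $J$ on opposite sides, while $t_k\in J$ for $p<k<p'$. For large $m$,

$$\sum_{p<k<p'}|t_k-t_{k-1}|\ge|J|-|t_{p'}-t_{p'-1}|\ge\frac{|J|}2.$$

In view of (3.3), this contradicts (3.10). Thus (3.4) holds.

*Step 4: from values to points.* We return to the original intervals. By (3.4), the oscillation $e_m$ of $f(x^k)$ over $k\in I_m$ tends to zero. Fix $\varepsilon\in\,]0,1[$, and call an index $k$ *good* if $\|w^k\|\le\varepsilon$.

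Let $j,k\in I_m$ be good, labelled so that $t_j\le t_k$, and put $d:=\|x^j-x^k\|$. Lemma 2.2 for $h$ gives

$$\langle\nabla f(x^k),x^j-x^k\rangle\ge\sigma_h(d)-\varepsilon D.$$

We estimate $f(x^k+\varepsilon(x^j-x^k))-f(x^k)$ from below by (2.4) and from above by (2.1). This gives

$$\varepsilon\langle\nabla f(x^k),x^j-x^k\rangle-\frac L2\varepsilon^2D^2\le e_m-\varepsilon(1-\varepsilon)\sigma_f(d).$$

Consequently,

$$\omega(d)\le C'\varepsilon+\frac{e_m}\varepsilon,\qquad C':=D+\frac{LD^2}2+\max_{[0,D]}|\sigma_f|.$$

Given $d_0>0$, choose $\varepsilon$ with $C'\varepsilon<\omega(d_0)$. For large $m$, any two iterates with good indices in $I_m$ are then at a distance less than $d_0$.

If $k$ is not good, then $s_k\le(r_{k-1}-r_k)/(a\varepsilon)$. Hence the sum $l_m$ of these $s_k$ over $I_m$ tends to zero. If $I_m$ has no good index, the diameter in question is at most $l_m$. Otherwise, every iterate with index in $I_m$ is within $l_m+\max_{k\in I_m}s_k$ of the iterate with the nearest good index in $I_m$. The upper limit of the diameters is thus at most $d_0$, which is arbitrary. $\square$

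**Proposition 3.2.** *A descent sequence converges strongly in each of the following cases:*

*(i) it is bounded and (Q) holds on every ball, with moduli that may depend on the ball;*

*(ii) it has a strong cluster point $\bar x$ and (Q) holds on some ball centered at $\bar x$.*

*Proof.* (i): If the sequence is not Cauchy, there are successive intervals $I_m$ for which the diameters in Proposition 3.1 stay bounded away from zero. This is a contradiction.

(ii): Suppose that $x^k\not\to\bar x$. Choose $R>0$ so small that (Q) holds on $B(\bar x,2R)$ and infinitely many iterates lie outside $B(\bar x,R)$. Define successive intervals $I_m$ which begin at a visit to $B(\bar x,R/4)$ and end just before the next exit from $B(\bar x,R)$. Since $s_k\to0$, the corresponding diameters are eventually at least $R/2$. This again contradicts Proposition 3.1. $\square$

### 3.2 The Proximal Gradient Algorithm

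We state the method without a stopping test, so that it produces an infinite sequence.

> **Algorithm 1** (Proximal gradient method)
>
> **Step 0.** Choose $x^1\in\operatorname{dom}h$ and set $k=1$.
>
> **Step 1.** Choose $\beta_k>0$, set $y^k=x^k-\beta_k\nabla f(x^k)$ and select any $x^{k+1}\in\operatorname{Prox}_{\beta_kh}(y^k)$.
>
> **Step 2.** Increase $k$ by one and return to Step 1.

The condition on the stepsizes is the following.

**(S)** $\bar\beta:=\sup_k\beta_k<+\infty$, and there is $\alpha>0$ such that, for all large $k$,

$$F(x^{k+1})+\frac\alpha{\beta_k}\|x^{k+1}-x^k\|^2\le F(x^k).$$

**Remark 3.1.** If $\nabla f$ is $L$-Lipschitz on $H$, then (2.2) with $y=x^k$ and (2.4) give

$$F(x^{k+1})+\frac{1-\beta_kL}{2\beta_k}\|x^{k+1}-x^k\|^2\le F(x^k).$$

Thus (S) holds whenever $\limsup_k\beta_k<1/L$. The inequality in (S) is also the usual acceptance test for backtracking.

Our main result is the following.

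**Theorem 3.1.** *Assume (A1) and (A2), and let $\{x^k\}_k$ be a bounded sequence generated by Algorithm 1 which satisfies (S). Suppose that (Q) holds on every ball, or on some ball centered at a strong cluster point of the sequence. Then $\{x^k\}_k$ converges strongly to a point $x^*$. If in addition $\beta':=\limsup_k\beta_k>0$, then:*

*(a) $F(x^k)\to F(x^*)$ and $x^*\in\operatorname{Prox}_{\beta'h}(x^*-\beta'\nabla f(x^*))$. In particular, $x^*$ is $l$-critical.*

*(b) If $h$ is $\gamma$-quasiconvex on $H$ with $\gamma\ge0$, then $x^*$ is $s$-critical corresponding to $\beta'$.*

*(c) If $f$ is convex, then $x^*$ is a $\frac1{2\beta'}$-quasi solution of (1.1).*

*(d) If (Q) holds on every ball, then $x^*$ is the unique global minimizer of $f$ on $S_{h(x^*)}(h)$.*

*Proof.* By (2.2) at the first iteration, $h$ is bounded below on bounded sets. Hence $\inf_kF(x^k)>-\infty$. Again by (2.2),

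$$\xi^{k+1}:=\frac{y^k-x^{k+1}}{\beta_k}\in\widehat\partial h(x^{k+1}).$$

Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the sequence. Then

$$\|\xi^{k+1}+\nabla f(x^{k+1})\|\le\frac{1+\bar\beta L}{\beta_k}\|x^{k+1}-x^k\|.$$

Thus (S) implies (3.2) with $a=\alpha/\max\{\bar\beta,1+\bar\beta L\}$, and convergence follows from Proposition 3.2.

(a): Since $F(x^k)$ and $f(x^k)$ converge, $h(x^k)$ tends to some $t^*\in\mathbb R$. Pass to the limit in (2.2) along a subsequence with $\beta_k\to\beta'$. We obtain

$$h(y)\ge t^*-\langle\nabla f(x^*),y-x^*\rangle-\frac1{2\beta'}\|y-x^*\|^2,\quad\forall\,y\in H.\tag{3.11}$$

Taking $y=x^*$ and using lower semicontinuity gives $t^*=h(x^*)$. Now (3.11) is the asserted proximal inclusion, and it shows that $-\nabla f(x^*)\in\widehat\partial h(x^*)$.

(b): Apply (3.11) at $x^*+\lambda(y-x^*)$ and bound its left-hand side by (2.1). The result is (2.3) with $\beta=\beta'$ and $\xi=-\beta'\nabla f(x^*)$.

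(c): Add $f(y)\ge f(x^*)+\langle\nabla f(x^*),y-x^*\rangle$ to (3.11).

(d): Suppose that $h(y)\le h(x^*)$ and $f(y)\le f(x^*)$. On a ball containing both points, apply Lemma 2.2 to $h$ with $\xi=-\nabla f(x^*)$ and to $f$ with $\xi=\nabla f(x^*)$. Adding the two inequalities gives $\omega(\|y-x^*\|)\le0$, so $y=x^*$. $\square$

In the setting of [15], boundedness is automatic.

**Corollary 3.1.** *Let $H=\mathbb R^n$. Let $h$ be proper, lsc and $\gamma_h$-quasiconvex with $\gamma_h>0$, and let $f$ be 2-weakly coercive with $L$-Lipschitz gradient. Let $\{x^k\}_k$ be generated by Algorithm 1 with $0<\beta':=\limsup_k\beta_k<1/L$. Suppose that one of the following holds:*

*(i) $f$ is quasiconvex or, more generally, $\gamma_f$-quasiconvex with $\gamma_f>-\gamma_h$;*

*(ii) $f$ is of class $C^2$ near some cluster point $\bar x$, and*

$$\langle\nabla^2f(\bar x)u,u\rangle>-\gamma_h\|u\|^2\quad\text{for all }u\ne0\text{ with }\langle\nabla f(\bar x),u\rangle=0.$$

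*Then $\{x^k\}_k$ converges to a point which is $l$-critical and is $s$-critical corresponding to $\beta'$. If $f$ is convex, then 2-weak coercivity and (i) hold automatically, and the limit is also a $\frac1{2\beta'}$-quasi solution.*

*Proof.* By Lemma 2.1, the proximal steps exist and $F$ is coercive. By Remark 3.1, (S) holds, so the sequence is bounded. In case (i), (Q1) holds on $\mathbb R^n$ and Theorem 3.1 applies.

In case (ii), we use Finsler's lemma [8]: if a symmetric matrix $A$ is positive definite on $b^\perp$, then $A+\nu bb^T$ is positive definite for some $\nu>0$. Hence, for a suitable $\nu>0$, the function $g:=\nu^{-1}\exp(\nu(f-f(\bar x)))$ satisfies

$$\nabla^2g(\bar x)=\nabla^2f(\bar x)+\nu\nabla f(\bar x)\nabla f(\bar x)^T\succ-\gamma_h\mathrm{Id}.$$

Choose $\gamma'>\gamma_f>-\gamma_h$ such that $\nabla^2g\succeq\gamma'\mathrm{Id}$ on a ball $U$ centered at $\bar x$. For $x,y\in U$ with $f(x)\le f(y)$, and for $p=\lambda y+(1-\lambda)x$, we have

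$$g(p)-g(y)\le-\lambda(1-\lambda)\frac{\gamma'}2\|x-y\|^2.$$

By the mean value theorem, $f(p)-f(y)=\theta\,(g(p)-g(y))$, where $\theta>0$ tends uniformly to $1$ as $U$ shrinks. For small $U$ we get $\theta\gamma'\ge\gamma_f$. Thus (Q1) holds on $U$, and Theorem 3.1 applies. $\square$

The assumptions of Corollary 3.1 do not imply the PKL property.

**Example 3.1.** Let $\chi\ge0$ be smooth, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. Put $v(s):=\chi(s)s^4(2+\sin(1/s))$, with $v(0):=0$, and take $\varepsilon>0$ with $\varepsilon\sup|v'|\le1$. On $\mathbb R^n$, define

$$h(x):=\vartheta(\|x\|),\qquad\vartheta(r):=\max\{2r,r^2\}+\varepsilon v(r-1),\qquad f(x):=-2x_1.$$

Since $\vartheta(r)-r^2/4$ is nondecreasing, $h$ is $\frac12$-quasiconvex, and Corollary 3.1 applies.

The first unit vector $e_1$ minimizes $F$, with value $0$. There are $s_j\downarrow0$ with $v'(s_j)=0<v(s_j)$. The points $(1+s_j)e_1$ are then critical, and their values are positive and tend to $0$. Hence the PKL property fails at $e_1$.

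## 4 Sharpness of the Assumptions

In this section, a modulus is called *flat* if it has the form $\omega(r)=r^2\eta(r)$, where $\eta$ is continuous and nondecreasing on $[0,+\infty[$ and positive on $]0,+\infty[$, and if it violates (3.1). In that case $\eta(0)=0$ and $\int_0^1\log(1/\eta(r))\,dr=+\infty$.

Spiralling gradient trajectories are classical (see [1]). So is the strategy of prescribing a trajectory and then interpolating a convex function along it (see [7, 18]). Here the spiral must be compatible with a prescribed modulus. We achieve this by winding it around a segment which is oblique to $\nabla f$.

### 4.1 A Polygonal Spiral

For $x=(x_1,x_2)\in\mathbb R^2$, write $\pi(x):=x_1$ and $z(x):=x_2-x_1$. Given vertices $P_1,P_2,\dots$, we denote by $\Gamma_m:=[P_m,P_{m+1}]$ the $m$-th edge, by $\ell_m$ its length and by $d_m$ its unit direction.

**Lemma 4.1.** *Let $\Lambda>0$, and let $\{b_m\}_m$ be positive and nonincreasing with $\sum_mb_m=+\infty$. There are vertices $P_m$ and a nonincreasing sequence $0<\delta_m\le\min\{b_m,\Lambda/4\}$ such that:*

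*(a) $\delta_m/8\le\ell_m\le\delta_m$. On $\Gamma_m$ we have $|\pi|\le2\Lambda$ and $|z|\le\delta_m$, and $\pi$ varies by at most $2\delta_{m+1}$.*

*(b) $\langle d_m,d_{m+1}\rangle\ge1/8$.*

*(c) If $x\in\Gamma_m$ and $y\in\Gamma_j$ with $j\ge m+2$, then*

$$|\pi(y-x)|\ge\frac{\delta_{m+1}}{32}\quad\text{or}\quad\langle d_m,y-P_{m+1}\rangle\ge\frac{\delta_{m+1}}{32}.$$

*(d) Each of the inequalities $\pi(P_m)\ge\Lambda$ and $\pi(P_m)\le-\Lambda$ holds infinitely often.*

*Proof.* Put $\delta_1:=\min\{b_3,\Lambda/4\}$ and $P_1:=(-2\Lambda,-2\Lambda+\delta_1)$. The path consists of sweeps numbered $i=1,2,\dots$. We describe an odd sweep. The even sweeps follow the same rule after the symmetry $x\mapsto-x$.

Sweep $i$ starts at a vertex $P_m$ with $\pi(P_m)\le-\Lambda(1+2^{1-i})$ and $z(P_m)=\delta_m=:\delta$. Its first two edges are given by

$$P_{m+1}-P_m=\frac\delta3(1,-2),\quad\delta_{m+1}=\delta,\qquad P_{m+2}-P_{m+1}=\frac\delta8(3,1),\quad\delta_{m+2}=\frac\delta4.$$

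Thus $z(P_{m+1})=0$ and $z(P_{m+2})=-\delta_{m+2}$. They are followed by *regular* edges, defined for $j\ge m+2$ by

$$\delta_{j+1}=\min\{\delta_j,b_{j+3}\},\qquad P_{j+1}-P_j=\Big(\frac{\delta_{j+1}}8,\ \delta_j-\frac{7\delta_{j+1}}8\Big).$$

These preserve the identity $z(P_j)=-\delta_j$. The sweep ends at the first vertex with $\pi\ge\Lambda(1+2^{-i})$. Such a vertex exists because $\sum_j\min\{\delta/4,b_j\}=+\infty$.

The initial scale of sweep $i$ satisfies $\delta\le\Lambda4^{-i}$, and its last vertex exceeds the threshold by at most $\delta$. Among any three consecutive edges there is a regular one, so $\delta_m\le b_m$ for all $m$. Properties (a) and (d) now follow from the formulas.

By symmetry, it suffices to check (b) and (c) when $\Gamma_m$ belongs to an odd sweep $i$. A regular direction of this sweep has the form $(\alpha,\alpha')$ with $0\le\alpha\le\alpha'$ and $\alpha'\ge1/\sqrt2$. Its inner product is at least $1/\sqrt{10}$ with each of the following: any regular direction of the sweep, the direction $(3,1)/\sqrt{10}$, and the first direction $(-1,2)/\sqrt5$ of the next sweep. The first two directions of a sweep have inner product $1/\sqrt{50}>1/8$. This proves (b).

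For (c), let $\delta$ be the initial scale of sweep $i$ and put $r:=\delta_{m+1}\le\delta$. There are four cases.

*Case 1: $\Gamma_m$ is one of the first two edges and $y$ is in a later sweep.* Since $\pi$ is monotone on each sweep,

$$\pi(x)\le-\Lambda(1+2^{1-i})+\delta,\qquad\pi(y)\ge-\Lambda(1+2^{-i-1})-\delta.$$

Hence $\pi(y-x)\ge3\Lambda2^{-i-1}-2\delta\ge\delta$.

*Case 2: $\Gamma_m$ is the first edge and $y$ is in the same sweep.* Then $\pi(y-x)\ge3\delta/8$.

*Case 3: $\Gamma_m$ is the second edge and $y$ is in the same sweep, or $\Gamma_m$ is regular and $y$ comes no later than the first edge of the next sweep.* All of $d_{m+1},\dots,d_j$ have inner product at least $1/\sqrt{10}$ with $d_m$. Hence $\langle d_m,y-P_{m+1}\rangle\ge\ell_{m+1}/\sqrt{10}\ge r/32$.

*Case 4: $\Gamma_m$ is regular and $y$ comes after the first edge of the next sweep.* Then $|z(y)|\le r/4$, while $z(P_{m+1})=-r$. If $|\pi(y-x)|<r/32$, then $\pi(y-P_{m+1})\ge-r/4$. With $d_m=(\alpha,\alpha')$ we get

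$$\langle d_m,y-P_{m+1}\rangle=(\alpha+\alpha')\pi(y-P_{m+1})+\alpha'z(y-P_{m+1})\ge\frac{\alpha'r}4\ge\frac r{32}.\qquad\square$$

We now place iterates and function values on this path.

**Lemma 4.2.** *Let $\omega$ be flat and $c\in\,]0,1]$. There are a nonconvergent sequence $\{x^k\}_{k\ge0}\subseteq B(0,\frac12)\subseteq\mathbb R^2$ and numbers $V_k\in[0,\frac12]$ such that, with $w^k:=x^{k-1}-x^k$,*

$$V_j-V_k-\langle w^k,x^j-x^k\rangle+c\,\pi(x^j-x^k)^2\ge\omega(\|x^j-x^k\|)+(V_j-V_k)^2\tag{4.1}$$

*for all $j,k\ge1$.*

*Proof. Step 1: the parameters.* Put $u_m:=c\,2^{-10(m+1)}$ and

$$b_m:=\max\{b\in[0,1]:\eta(192b)\le2^{-20}u_{m+1}\}>0.$$

For $b\in\,]0,1]$, the number of indices $m$ with $b\le b_m$ is at least $\frac1{10}\log_2(c/\eta(192b))-5$. Integrating over $b$ gives $\sum_mb_m=+\infty$. Choose $\Lambda\in\,]0,\frac18]$ with $32\eta(16\Lambda)\le c$, and take the path of Lemma 4.1. It lies in $B(0,\frac12)$.

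Let $A_m:=\log(1+\ell_m/\delta_{m+1})\ge\log(9/8)$. As $\mu$ runs over $[u_m/4,u_m]$, the quotient $A_m/\log(1+\mu)$ covers the interval $[2A_m/u_m,4A_m/u_m]$, whose length exceeds $1$. Hence we can choose $\mu_m\in[u_m/4,u_m]$ such that $N_m:=A_m/\log(1+\mu_m)$ is a positive integer. Note that

$$\mu_m\le2^{-20}c,\qquad2^{-12}\mu_m\le\mu_{m+1}\le2^{-8}\mu_m.\tag{4.2}$$

*Step 2: the sequence.* We identify points of the path with their arclength positions. For $x\in\Gamma_m\setminus\{P_m\}$, set

$$v(x):=\mu_m(\|x-P_{m+1}\|+\delta_{m+1}),\qquad w(x):=-v(x)d_m.$$

Let $V(x)$ be the arclength integral of $v$ over the part of the path after $x$. On $\Gamma_j$, the function $v$ is at most $2\mu_j\delta_j$ and its mean is at most $\frac32\mu_j\delta_j$. By (4.2), we get $0\le V\le\frac12$ and

$$v\le\frac{\mu_m\delta_{m+1}}{128}\ \text{ after }P_{m+1},\qquad V(P_{m+1})\le\frac{\mu_m\delta_{m+1}^2}{128}.\tag{4.3}$$

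In particular, $v$ decreases along the whole path.

Put $x^0:=P_1$. Then, for $m=1,2,\dots$, list in order the points $x\in\Gamma_m$ with

$$\|x-P_{m+1}\|+\delta_{m+1}=(\ell_m+\delta_{m+1})(1+\mu_m)^{-n},\qquad n=1,\dots,N_m.$$

The last of them is $P_{m+1}$. The resulting sequence does not converge, by Lemma 4.1(d), and it satisfies $x^{k-1}-x^k=w(x^k)$. Set $V_k:=V(x^k)$.

*Step 3: a lower bound.* Write $E(x,y):=V(y)-V(x)-\langle w(x),y-x\rangle$. Let $p\in\Gamma_m\setminus\{P_m\}$ and let $q$ be a later point of the path. Put

$$\mu:=\mu_m,\quad r:=\delta_{m+1},\quad P:=P_{m+1},\quad\rho:=\|p-P\|,\quad g:=|\pi(q-p)|.$$

Let $\tau$ be the length travelled on the edges $\Gamma_m$ and $\Gamma_{m+1}$ in going from $p$ to $q$. We claim that

$$\min\{E(p,q),E(q,p)\}+\frac c2g^2\ge\frac{\mu_{m+1}}4\tau^2.\tag{4.4}$$

Since a chord is no longer than its arc, $E(q,p)$ is at least the integral of $v-v(q)$ from $p$ to $q$. On the first $\tau$ units of length, $v$ decreases at a rate of at least $\mu_{m+1}$. Thus $E(q,p)\ge\mu_{m+1}\tau^2/2$.

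We turn to $E(p,q)$. If $q\in\Gamma_m$, then $E(p,q)=\mu\tau^2/2$. Otherwise, since $V(p)-V(P)=\mu(\rho^2/2+r\rho)$,

$$E(p,q)=\frac\mu2\rho^2+\mu(\rho+r)\langle d_m,q-P\rangle-(V(P)-V(q)).\tag{4.5}$$

If $q\in\Gamma_{m+1}$, put $s:=\|q-P\|\le r$. Lemma 4.1(b) and (4.3) give

$$E(p,q)\ge\frac\mu2\rho^2+\Big(\frac18-\frac1{128}\Big)\mu rs\ge\frac\mu{32}\tau^2.$$

Finally, let $q$ lie beyond $\Gamma_{m+1}$. Then $\tau=\rho+\ell_{m+1}\le\rho+r$, and Lemma 4.1(a) yields

$$\|q-P\|\le2|\pi(q-P)|+|z(q-P)|\le2g+6r.\tag{4.6}$$

If $\langle d_m,q-P\rangle\ge r/32$, then (4.3) and (4.5) give

$$E(p,q)\ge\frac\mu2\rho^2+\frac3{128}\mu r^2\ge\frac\mu{128}\tau^2.$$

If not, then $r\le32g$ by Lemma 4.1(c), so $\|q-P\|\le200g$. We use the inequalities

$$200(\rho+r)g\le\tfrac18(\rho+r)^2+80000g^2,\qquad\tfrac12\rho^2\ge\tfrac14(\rho+r)^2-\tfrac12r^2.$$

Together with (4.3) and (4.5), they give

$$E(p,q)\ge\frac\mu8(\rho+r)^2-\mu r^2-80000\mu g^2\ge\frac\mu8\tau^2-10^5\mu g^2.$$

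In all cases, (4.4) follows from (4.2).

*Step 4: upper bounds.* We have $\|q-p\|\le48\tau+2g$. This is clear if $q\in\Gamma_m\cup\Gamma_{m+1}$, and otherwise it follows from (4.6) and $r\le8\ell_{m+1}$. Since $\tau\le2\delta_m\le2b_m$ and $g\le4\Lambda$,

$$\omega(\|q-p\|)\le\omega(96\tau)+\omega(4g)\le96^2\eta(192b_m)\tau^2+16\eta(16\Lambda)g^2\le\frac{\mu_{m+1}}8\tau^2+\frac c2g^2.\tag{4.7}$$

Moreover, $0\le V(p)-V(q)\le3\mu\delta_m\tau$. Indeed, the edges $\Gamma_m$ and $\Gamma_{m+1}$ contribute at most $2\mu\delta_m\tau$. Any later part contributes at most $\mu r^2/128$, and such a part occurs only when $r\le8\tau$. Since $\delta_m\le1/32$, relation (4.2) gives

$$(V(p)-V(q))^2\le\mu^2\tau^2\le\frac{\mu_{m+1}}8\tau^2.\tag{4.8}$$

Combining (4.4), (4.7) and (4.8) proves (4.1). $\square$

### 4.2 Nonconvergent Proximal Gradient Sequences

The first result shows that (3.1) is the exact condition in (Q2) when $\omega(r)/r^2$ is nondecreasing.

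**Theorem 4.1.** *Let $\omega$ be flat and let $f(x)=-x_1$ on $\mathbb R^2$. There is a locally Lipschitz and 2-supercoercive function $h:\mathbb R^2\to\mathbb R$, with modulus $\omega$ on $\mathbb R^2$, for which Algorithm 1 with $\beta_k\equiv1$ and a suitable starting point generates a bounded nonconvergent sequence. Each proximal subproblem along this sequence has a unique solution.*

*Proof.* Define $\Omega(y):=16\int_0^{\|y\|}s\,\eta(4s)\,ds$, so that $\Omega(y)\le\frac12\omega(4\|y\|)$. With $\eta_x:=\eta(4\|x\|)$, we have

$$\begin{aligned}\langle\nabla\Omega(x)-\nabla\Omega(y),x-y\rangle&=8(\eta_x+\eta_y)\|x-y\|^2+8(\eta_x-\eta_y)(\|x\|^2-\|y\|^2)\\&\ge8\eta(2\|x-y\|)\|x-y\|^2.\end{aligned}$$

Hence $\varphi(t):=\Omega(x+t(y-x))$ is convex, and $\varphi'(t+\frac12)-\varphi'(t)\ge4\omega(\|x-y\|)$. Integration over $[0,\frac12]$ shows that the concave function $(1-\lambda)\varphi(0)+\lambda\varphi(1)-\varphi(\lambda)$ is at least $\omega(\|x-y\|)$ at $\lambda=\frac12$. It vanishes at $0$ and at $1$, so

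$$\Omega(\lambda y+(1-\lambda)x)\le\lambda\Omega(y)+(1-\lambda)\Omega(x)-2\lambda(1-\lambda)\omega(\|x-y\|).\tag{4.9}$$

Apply Lemma 4.2 to the flat modulus $\omega(4\,\cdot)$ with $c=1/256$. Put

$$t_k:=\pi(x^k)+V_k\in[-1,1],\qquad\xi^k:=e_1+w^k,$$

and note that $\|\xi^k\|\le2$. Let $\psi(t):=t+t^2/64$ on $[-1,1]$, extended affinely to a $C^1$ function on $\mathbb R$. Then $\frac{31}{32}\le\psi'\le\frac{33}{32}$. The inverse $\theta:=\psi^{-1}$ satisfies $\theta'\ge\frac12$, and $\theta'$ is $\frac1{16}$-Lipschitz.

For $j,k\ge1$, let $\Delta:=x^j-x^k$ and

$$E:=V_j-V_k-\langle w^k,\Delta\rangle=t_j-t_k-\langle\xi^k,\Delta\rangle.$$

Since $(t_j-t_k)^2\ge\frac12\pi(\Delta)^2-(V_j-V_k)^2$, relation (4.1) gives

$$\begin{aligned}\psi(t_j)-\psi(t_k)-\psi'(t_k)\langle\xi^k,\Delta\rangle&=\psi'(t_k)E+\frac{(t_j-t_k)^2}{64}\\&\ge\psi'(t_k)\Big(E+\frac{(t_j-t_k)^2}{128}\Big)\ge\frac12\omega(4\|\Delta\|)\ge\Omega(\Delta).\end{aligned}\tag{4.10}$$

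Define

$$G(y):=\sup_{k\ge1}\big\{\psi(t_k)+\psi'(t_k)\langle\xi^k,y-x^k\rangle+\Omega(y-x^k)\big\},\qquad h:=\theta\circ G.$$

The function $G$ is finite, grows at least quadratically, and satisfies (4.9) in place of $\Omega$. Since $\theta$ is Lipschitz and $\theta'\ge\frac12$, the function $h$ is locally Lipschitz, is 2-supercoercive and has the modulus $\omega$.

By (4.10), $G(x^k)=\psi(t_k)$, that is, $h(x^k)=t_k$. For every $y$,

$$h(y)\ge\theta\big(\psi(t_k)+\psi'(t_k)\langle\xi^k,y-x^k\rangle\big)\ge h(x^k)+\langle\xi^k,y-x^k\rangle-\frac14\|y-x^k\|^2.$$

Now $x^{k-1}-\nabla f(x^{k-1})=x^k+\xi^k$. Hence (2.2) holds with $\beta=1$ and $p=x^k$, and it is strict for $y\ne x^k$. Therefore $\operatorname{Prox}_h(x^{k-1}-\nabla f(x^{k-1}))=\{x^k\}$ for all $k\ge1$. $\square$

**Example 4.1.** Let $\omega_p(r):=r^2\exp(-r^{-p})$ with $p>0$. Consider the problems satisfying (A1) in which $h$ has the modulus $\omega_p$, $f$ is convex with $L$-Lipschitz gradient, and $\beta_k\equiv\beta<1/L$. If $p<1$, every bounded sequence generated by Algorithm 1 converges, by Theorem 3.1. If $p\ge1$, this is false by Theorem 4.1, in which $\nabla f$ is constant and we may take $L=\frac12$.

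Theorem 4.1 also shows that $\gamma_h=\gamma_f=0$ cannot be allowed in (Q1). The next result excludes every negative sum.

**Theorem 4.2.** *Let $0<\gamma<L$ and $\beta\in\,]0,1/L[$. There are functions $h,f:\mathbb R^2\to\mathbb R$ such that:*

*(a) $h$ is strongly convex with constant $\gamma$;*

*(b) $f$ is 2-weakly coercive and $(-L)$-quasiconvex, with $L$-Lipschitz gradient;*

*(c) Algorithm 1 with $\beta_k\equiv\beta$ and a suitable starting point generates a bounded nonconvergent sequence.*

*Proof.* Put $\nu:=L+1/\beta$, and apply Lemma 4.2 to $\omega_1$ with $c:=(L-\gamma)/(2\nu)$. Define

$$h(y):=\frac L2\|y\|^2+\nu\sup_{k\ge1}\big\{V_k+\langle w^k,y-x^k\rangle-c\|y-x^k\|^2\big\}.$$

Then $h-\frac\gamma2\|\cdot\|^2$ is a finite-valued supremum of affine functions, which proves (a). By (4.1), the supremum at $y=x^k$ is attained at the index $k$. Hence $Lx^k+\nu w^k$ is a subgradient of the convex function $h$ at $x^k$.

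Let $f(y):=-\frac L2\|y\|^2$ for $\|y\|\le1$, and $f(y):=-L(\|y\|-\frac12)$ otherwise. This function has linear growth, and its gradient is $-L$ times the projection onto the closed unit ball. In particular, $f+\frac L2\|\cdot\|^2$ is convex. This proves (b). Finally,

$$\frac{x^{k-1}-\beta\nabla f(x^{k-1})-x^k}\beta=\frac{w^k}\beta+Lx^{k-1}=Lx^k+\nu w^k.$$

By (2.2), the sequence is generated by Algorithm 1, and (c) follows. $\square$

## 5 Conclusions

For the sum of an lsc strongly quasiconvex function and a smooth quasiconvex function, bounded proximal gradient sequences with sufficient decrease converge strongly, with no PKL assumption. Strong quasiconvexity can be weakened to uniform quasiconvexity with a modulus satisfying (3.1). Among the moduli with $\omega(r)/r^2$ nondecreasing, it can be weakened no further.

Two questions are not settled here. The first is the borderline case $\gamma_h=-\gamma_f\ne0$ of (Q1). The second is whether the sequences in Corollary 3.1 have finite length, which our proof does not provide.

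## References

[1] P.-A. ABSIL, R. MAHONY, B. ANDREWS, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16**, 531–547, (2005).

[2] M.M. ALVES, S.-M. GRAD, T. PINTA, On the hybrid proximal extragradient and Tseng's modified forward-backward-forward algorithms in set-constrained and composite strongly quasiconvex optimization, arXiv:2612.18525, (2026).

[3] H. ATTOUCH, J. BOLTE, B.F. SVAITER, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods, *Math. Program.*, **137**, 91–129, (2013).

[4] J. BOLTE, A. DANIILIDIS, O. LEY, L. MAZET, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362**, 3319–3363, (2010).

[5] J.M.M. BRITO, F. LARA, J. YUAN, A proximal gradient method for nonconvex nonsmooth optimization with applications, arXiv:2610.32750, (2026).

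[6] P. BRUNOVSKÝ, P. POLÁČIK, On the local structure of ω-limit sets of maps, *Z. Angew. Math. Phys.*, **48**, 976–986, (1997).

[7] E. DURAND-CARTAGENA, A. LEMENANT, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.*, **147**, 2517–2531, (2019).

[8] P. FINSLER, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Comment. Math. Helv.*, **9**, 188–192, (1937).

[9] J.K. HALE, G. RAUGEL, Convergence in gradient-like systems with applications to PDE, *Z. Angew. Math. Phys.*, **43**, 63–124, (1992).

[10] X. JIA, C. KANZOW, P. MEHLITZ, Convergence analysis of the proximal gradient method in the presence of the Kurdyka-Łojasiewicz property without global Lipschitz assumptions, *SIAM J. Optim.*, **33**, 3038–3056, (2023).

[11] A. KABGANI, F. LARA, Strong subdifferentials: theory and applications in nonconvex optimization, *J. Global Optim.*, **84**, 349–368, (2022).

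[12] K.C. KIWIEL, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, **90**, 1–25, (2001).

[13] K.C. KIWIEL, K. MURTY, Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.*, **89**, 221–226, (1996).

[14] F. LARA, On strongly quasiconvex functions: existence results and proximal point algorithms, *J. Optim. Theory Appl.*, **192**, 891–911, (2022).

[15] F. LARA, L.H. YEN, On the minimization of the sum of nonconvex functions with applications to mathematical programming, manuscript dated June 16, (2025).

[16] Y. NESTEROV. "Introductory Lectures on Convex Optimization". Kluwer Academic Publishers, Boston, (2004).

[17] B.T. POLYAK, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, *Soviet Math.*, **7**, 72–75, (1966).

[18] A.B. TAYLOR, J.M. HENDRICKX, F. GLINEUR, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161**, 307–345, (2017).

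[19] A.A. VLADIMIROV, Y.E. NESTEROV, Y.N. CHEKANOV, On uniformly quasiconvex functionals, *Vestnik Moskov. Univ. Ser. XV Vychisl. Mat. Kibernet.*, no. 4, 18–27, (1978).
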